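# The Price of Safety in Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf D$ be the distance matrix of a resolved ultrametric tree on $n\ge4$ objects, with shortest internal edge $l^*$. An algorithm is $\rho$-safe if it recovers the structure of every such tree whenever the observed matrix differs from $\mathbf D$ by less than $\rho l^*$ in each entry. The usual agglomerative algorithms are 1-safe, which is the best possible, whereas least-squares optimization has a safety radius that vanishes as $n$ grows. We ask how much goodness of fit an algorithm must give up in order to be safe.

We answer exactly, for every $n$, every $\rho\le1$ and every finite $p\ge1$. When fit is measured by the sum of $p$-th powers of the residuals, the best approximation ratio of a $\rho$-safe algorithm is $\max\{1,\rho^pM\}$, where $M$ is the power mean of $1$ and $n-2$ with exponent $1/(p-1)$. For least squares, full safety therefore costs a factor of exactly $(n-1)/2$, and exact optimization has safety radius exactly $\sqrt{2/(n-1)}\,l^*$. For fixed $p$ and $\rho$ and large $n$, the best ratio is attained in polynomial time. For least-squares fitting of additive trees with unconstrained pendant lengths, we determine the trade-off up to constant factors. In particular the safety radius is of order $l^*/\sqrt n$, which answers a question of Gascuel and McKenzie (2004).

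## 1 Introduction

Let $\mathbf T$ be an ultrametric tree with distance matrix $\mathbf D$, and suppose that we observe $\Delta=\mathbf D+\mathbf E$, where $\mathbf E$ is an error matrix. A clustering algorithm can be asked to recover the structure of $\mathbf T$ when $\mathbf E$ is small. It can also be asked to return a tree that fits $\Delta$ well. The two requirements have mostly been studied separately.

The first is measured by the safety radius of Atteson (1999), the bound on $\|\mathbf E\|_\infty$ below which recovery is certain. Gascuel and McKenzie (2004) proved that for ultrametric trees it is at most $l^*$, the length of the shortest internal edge, and that the usual agglomerative algorithms reach this value. They also gave an example that bounds the radius of least-squares optimization by $\sqrt{2/(n-1)}\,l^*$. They gave no lower bound, and they asked whether their findings extend to additive trees. Pardi et al. (2010) later studied the radius of minimum evolution, which scores a tree by its length and not by its residuals, and Gascuel and Steel (2016) introduced a radius for random errors.

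The second requirement is measured by the approximation ratio. For the sum of $p$-th powers of the residuals, Ailon and Charikar (2011) obtained the ratio $O(\log n\log\log n)$ in polynomial time, and Cohen-Addad et al. (2024) obtained a constant ratio for $p=1$. Fahey et al. (2008) showed that the sum of squares of average linkage can exceed the optimum by an arbitrary amount. Davidson and Sullivant (2014) compared agglomerative and least-squares decision regions near a tree with one unresolved vertex.

Gascuel and McKenzie remark in passing that a heuristic which minimizes poorly might be safer than the exact minimizer. This suggests a question that, to our knowledge, has not been asked: *how poorly must an algorithm minimize in order to have a prescribed safety radius?* We give the exact answer for ultrametric trees. One direction adapts their example. The main work is the converse, which compares the true tree with all competing trees, however different from it they are.

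After fixing notation (Section 2), we bound the fit of any safe algorithm (Section 3). We then introduce algorithms that attain the bound, and deduce the exact safety radius of $p$-norm optimization (Section 4). The four common agglomerative algorithms do not attain the least-squares bound when $n\ge7$ (Section 5). We treat additive trees, up to constant factors, in Section 6, and close with a discussion (Section 7).

## 2 Notation and Definitions

Standard facts about trees can be found in Semple and Steel (2003). The set $X$ of objects has size $n\ge4$, and $m=n-2$. The observed matrix $\Delta=[\delta_{ij}]$ is symmetric and positive off the diagonal. Sums and norms are taken over unordered pairs of distinct objects.

Until Section 6, a *structure* is a rooted binary tree with leaf set $X$. The true tree $\mathbf T$ is a structure with positive edge lengths and with all leaves equidistant from the root. Its path lengths form $\mathbf D=[d_{ij}]$, and $l^*$ is the length of its shortest internal edge. We write $\mathbf T$ for its structure as well.

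A *fit* on a structure $\mathbf S$ is a matrix $\mathbf U=[u_{ij}]$ with $u_{ij}=h_v$, where $v$ is the least common ancestor of $i$ and $j$, and the numbers $h_v\ge0$ do not decrease toward the root. Every ultrametric is a fit on some structure. For $1\le p<\infty$ put
$$L(\mathbf S)=\min_{\mathbf U\text{ a fit on }\mathbf S}\|\Delta-\mathbf U\|_p^p,\qquad L^*=\min_{\mathbf S}L(\mathbf S).$$

An algorithm maps $\Delta$ to a structure $\mathbf S$. Its *fit ratio* is the least $\alpha$ such that $L(\mathbf S)\le\alpha L^*$ for all inputs on $n$ objects. It is *$\rho$-safe* if, for every $\mathbf T$, it returns $\mathbf T$ whenever $\|\mathbf E\|_\infty<\rho l^*$. Its *safety radius* is $\rho l^*$ for the largest such $\rho$.

For real $\mu\ge1$ define
$$M(\mu)=\Big(\frac{1+\mu^q}{2}\Big)^{1/q},\qquad q=\frac1{p-1},$$
with $M(\mu)=\mu$ when $p=1$. This function is continuous and increasing, and $\sqrt\mu\le M(\mu)\le\mu$. We write $M=M(m)$, so that $M=(n-1)/2$ for least squares.

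For $p>1$, $w,w'>0$ and $y\ge0$, differentiation gives
$$\min_h\big(w|h|^p+w'|y-h|^p\big)=y^p\,(w^{-q}+w'^{-q})^{-1/q},\tag{1}$$
and the minimum is at $h=yw'^q/(w^q+w'^q)$.

## 3 A Lower Bound on the Fit Ratio

The following proof uses the perturbation of Gascuel and McKenzie (2004, Theorem 4), adapted to arbitrary $p$ and arbitrary weights.

**Theorem 1** *For $0<\rho\le1$, every $\rho$-safe algorithm has fit ratio at least $\rho^pM$. This remains true for the criterion $\sum w_{ij}|\delta_{ij}-u_{ij}|^p$ with any fixed positive weights.*

*Proof.* We may assume $\rho^pM>1$. Take $\epsilon<\rho$ with $\epsilon^pM>1$. Let $\{i,j\}$ be a pair of least weight, and scale the weights so that $w_{ij}=1$. Put $C=X\setminus\{i,j\}$, and let $W_i$ and $W_j$ be the total weights from $i$ and from $j$ to $C$. We may assume $W_i\ge W_j\ge m$.

Let the root of $\mathbf T$ separate $\{i,j\}$ from $C$, with $d_{ij}=a$ and $d_{ix}=d_{jx}=a+2$ for $x\in C$. For large $a$, we can give $C$ a tree of diameter at most $a$ with internal edges of length at least 1. Then $l^*=1$. For $x,y\in C$ set
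$$\delta_{ij}=a+\epsilon,\qquad\delta_{ix}=a+2-\epsilon,\qquad\delta_{jx}=a+2+\epsilon,\qquad\delta_{xy}=d_{xy}.$$
The algorithm must return $\mathbf T$.

Suppose $p>1$. A fit on $\mathbf T$ gives all pairs $ix$ and $jx$ one common value, so (1) yields
$$L(\mathbf T)\ge(2\epsilon)^p(2W_j^{-q})^{-1/q}.$$
Now let $\mathbf U$ agree with $\Delta$ on $C\cup\{i\}$, and set
$$u_{ij}=u_{jx}=a+2+\epsilon-\frac{2}{1+W_j^q}.$$
Since $\epsilon>M^{-1/p}\ge M^{-q}=2/(1+m^q)$, this value exceeds $a+2-\epsilon$. Hence $\mathbf U$ is ultrametric. By (1) its cost is $2^p(1+W_j^{-q})^{-1/q}$, so the fit ratio is at least $\epsilon^pM(W_j)\ge\epsilon^pM$.

For $p=1$ we have $L(\mathbf T)\ge2\epsilon W_j\ge2\epsilon m$, while the choice $u_{ij}=u_{jx}=a+2+\epsilon$ costs 2. In both cases, let $\epsilon$ increase to $\rho$. $\square$

From here on all weights equal 1.

## 4 Guarded Algorithms

### 4.1 A Class of Guarded Algorithms

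Let $v$ be an internal vertex of a structure, and let $A$ and $B$ be the clusters of its two children. The *cross pairs* of $v$ have one member in each of $A$ and $B$. Its *inner pairs* lie within $A$ or within $B$. Let $\delta_v^-$ and $\delta_v^+$ be the smallest and largest entries of $\Delta$ on the cross pairs. Let $\delta_v^0$ be the largest entry on the inner pairs, or 0 if there are none.

For $0<\rho\le1$, we call $\Delta$ *$\rho$-separated* on the structure if every internal vertex satisfies
$$\delta_v^0<\delta_v^-\qquad\text{and}\qquad\delta_v^+-\delta_v^-\le\rho\,(\delta_v^+-\delta_v^0).$$

Given any algorithm $\mathcal A$, its *$\rho$-guarded* version is the following:

1. Compute the single-linkage structure $\mathbf S$ of $\Delta$.
2. If $\Delta$ is $\rho$-separated on $\mathbf S$, return $\mathbf S$.
3. Otherwise return the output of $\mathcal A$.

Steps 1 and 2 take $O(n^2)$ time.

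**Lemma 1** *If $\|\mathbf E\|_\infty<\rho l^*$ with $\rho\le1$, then $\Delta$ is $\rho$-separated on $\mathbf T$. Every $\rho$-guarded algorithm is $\rho$-safe.*

*Proof.* The separation conditions are trivial at a vertex whose children are both leaves. At any other vertex, the true cross distance exceeds each true inner distance by at least $2l^*$. Therefore $\delta_v^+-\delta_v^-<2\rho l^*$ and $\delta_v^--\delta_v^0>2(1-\rho)l^*$. It follows that $(1-\rho)(\delta_v^+-\delta_v^-)\le\rho(\delta_v^--\delta_v^0)$, which is the required inequality.

Single linkage is 1-safe (Gascuel and McKenzie 2004, Theorem 2), so Step 2 returns $\mathbf T$. $\square$

### 4.2 Fit Ratio

We must show that the structure returned in Step 2 fits nearly as well as any other. We first treat a single vertex, by means of three lemmas. The first is a count.

**Lemma 2** *Let $a_1,a_2,b_1,b_2$ be nonnegative integers with sum at most $m+2$, and suppose $a_1\ge1$, $b_1\ge1$ and $a_2+b_2\ge1$. With $k=a_1a_2+b_1b_2$,*
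$$a_1b_1+a_2b_2\le mk\qquad\text{and}\qquad a_1b_2+a_2b_1\le mk.$$

*Proof.* The hypotheses force each of the four integers to be at most $m$. Hence $a_1b_2+a_2b_1\le m(a_2+b_2)\le mk$. By symmetry we may assume $a_2\ge1$. Then $a_1b_1\le ma_1a_2$ and $a_2b_2\le mb_1b_2$. $\square$

The next lemma selects the value $h$ that we shall fit at the vertex, given the largest value $\beta$ used by a competitor.

**Lemma 3** *Let $0<\rho\le1$, $\mu\ge1$, $K\ge\max\{1,\rho^pM(\mu)\}$ and $1-\rho\le\beta\le1$. There are numbers $h$ and $s\ge t\ge0$ such that:*

*(a) $|x-h|^p\le s$ for $x\in[1-\rho,\beta]$;*

*(b) $|x-h|^p\le t+K|x-\beta|^p$ for $x\in[1-\rho,1]$;*

*(c) $s+t\le K\beta^p/\mu$.*

*Proof.* Put $x_0=1-\rho$, and note that $y-x_0\le\rho y$ for all $y\le1$. For $p=1$ take $h=\beta$, $s=\beta-x_0$ and $t=0$.

For $p>1$ consider the decreasing function
$$g(x)=\tfrac12(x-x_0)-K^q(x-\beta).$$
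Since $g(\beta)\ge0$, there is a largest $y\in[\beta,1]$ with $g(y)\ge0$. Set
$$h=\frac{x_0+y}{2},\qquad s=\Big(\frac{y-x_0}{2}\Big)^p,\qquad t=s-K(y-\beta)^p.$$
From $g(y)\ge0$ we get $s\ge K^{pq}(y-\beta)^p\ge K(y-\beta)^p$, so $s\ge t\ge0$. Part (a) holds because $h$ is the midpoint of $[x_0,y]$.

The derivative of $|x-h|^p-K|x-\beta|^p$ has the sign of $(x-h)-K^q(x-\beta)$. This expression is nonincreasing in $x$. At $x=y$ it equals $g(y)$, which is nonnegative, and is zero if $y<1$. So the maximum over $[x_0,1]$ is attained at $y$, where the value is $t$. This proves (b).

Finally, by the assumption on $K$ and then by (1),
$$2s\le2^{1-p}\rho^py^p\le Ky^p(1+\mu^q)^{-1/q}\le K\big(\beta^p/\mu+(y-\beta)^p\big),$$
which is (c). $\square$

We now combine these two lemmas. The key observation is that only the top level of the competitor needs to be examined.

**Lemma 4** *Let $A$ and $B$ be disjoint nonempty sets with $|A|+|B|\le m+2$, and let a number $x_{ij}\in[1-\rho,1]$ be given for each cross pair. Let $[z_{ij}]$ be an ultrametric on $A\cup B$ with values in $[0,1]$, zero values being allowed. With $\rho,\mu,K$ as in Lemma 3,*
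$$\min_h\sum_{\rm cross}|x_{ij}-h|^p\le K\Big(\sum_{\rm cross}|x_{ij}-z_{ij}|^p+\frac m\mu\sum_{\rm inner}z_{ij}^p\Big).$$

*Proof.* Let $\beta=\max z_{ij}$. If $\beta<1-\rho$, take $h=1-\rho$. If $z_{ij}=\beta$ on all cross pairs, take $h=\beta$.

Otherwise $\beta\ge1-\rho$ and some cross pair has $z_{ij}<\beta$. By the ultrametric inequality, being at distance less than $\beta$ is an equivalence relation, and it has at least two classes. Write the class of that cross pair as $A_1\cup B_1$, with $A_1\subseteq A$ and $B_1\subseteq B$. Put $A_2=A\setminus A_1$ and $B_2=B\setminus B_1$. The sizes of these four sets satisfy the hypotheses of Lemma 2.

Every pair with exactly one member in $A_1\cup B_1$ is at distance $\beta$. In particular,
$$\sum_{\rm inner}z_{ij}^p\ge k\beta^p.$$

Call a cross pair *low* if both $z_{ij}<\beta$ and $x_{ij}<\beta$. Low pairs lie in $A_1\times B_1$ or $A_2\times B_2$. By Lemma 2, their number $N$ is at most $mk$, and $|A||B|\le2mk$. Every other cross pair satisfies $|x_{ij}-\beta|\le|x_{ij}-z_{ij}|$.

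Take $h,s,t$ from Lemma 3. Apply part (a) to the low pairs and part (b) to the others:
$$\sum_{\rm cross}|x_{ij}-h|^p\le K\sum_{\rm cross}|x_{ij}-z_{ij}|^p+N(s-t)+|A||B|\,t.$$
The last two terms total at most $mk(s+t)$, which is at most $K(m/\mu)k\beta^p$ by part (c). $\square$

To pass from one vertex to the whole tree, we give each vertex its own interval of distances. This is a variant of the decomposition of an ultrametric into levels used by Ailon and Charikar (2011).

**Theorem 2** *If $\Delta$ is $\rho$-separated on a structure $\mathbf T$, then*
$$L(\mathbf T)\le\max\{1,\rho^pM\}\,L^*.$$
*If also $\rho^pM<1$, then $\mathbf T$ is the only structure that attains $L^*$.*

*Proof.* For each internal vertex $v$ of $\mathbf T$, let $R_v=\min_h\sum|\delta_{ij}-h|^p$, the sum being over the cross pairs of $v$. Every minimizing $h$ lies in $[\delta_v^-,\delta_v^+]$. If $w$ is a proper ancestor of $v$, then $\delta_v^+\le\delta_w^0<\delta_w^-$. The minimizers therefore increase toward the root, and $L(\mathbf T)=\sum_vR_v$. For the same reason, the intervals $[\delta_v^0,\delta_v^+]$ along any path to the root have disjoint interiors.

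Let $\mathbf U$ be a fit on a structure $\mathbf S$, with cost $L^*$. Define
$$\phi_v(x)=\min\{\delta_v^+,\max\{\delta_v^0,x\}\}-\delta_v^0,$$
$$P_v=\sum_{\text{cross pairs of }v}|\phi_v(\delta_{ij})-\phi_v(u_{ij})|^p,\qquad I_v=\sum_{\text{inner pairs of }v}\phi_v(u_{ij})^p.$$
On inner pairs $\phi_v(\delta_{ij})=0$. So a pair $ij$ contributes $|\phi_v(\delta_{ij})-\phi_v(u_{ij})|^p$ to $P_v+I_v$ for each common ancestor $v$ of $i$ and $j$, and nothing otherwise.

The quantity $|\phi_v(\delta_{ij})-\phi_v(u_{ij})|$ is the length of the part of $[\delta_v^0,\delta_v^+]$ lying between $\delta_{ij}$ and $u_{ij}$. These lengths sum to at most $|\delta_{ij}-u_{ij}|$. Since $p\ge1$, we obtain
$$\sum_v(P_v+I_v)\le L^*.\tag{2}$$

As $\phi_v$ is nondecreasing, $[\phi_v(u_{ij})]$ is ultrametric. After division by $\delta_v^+-\delta_v^0$, its values lie in $[0,1]$, and the cross values $\phi_v(\delta_{ij})$ lie in $[1-\rho,1]$. Lemma 4 gives
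$$R_v\le K\Big(P_v+\frac m\mu I_v\Big).\tag{3}$$
Taking $\mu=m$ and summing over $v$ proves the first assertion.

If $\rho^pM<1$, we may take $K=1$ and some $\mu>m$. Then (2), (3) and $L^*\le\sum_vR_v$ force $I_v=0$ and $P_v=R_v$ for every $v$.

Since $I_v=0$, we have $u_{ij}\le\delta_v^0$ on the inner pairs of $v$, and the ultrametric $[\phi_v(u_{ij})]$ is constant on the cross pairs. Since $P_v=R_v$, this constant is at least $\delta_v^--\delta_v^0>0$. Thus $\mathbf U$ is strictly larger on every cross pair of $v$ than on every inner pair of $v$. Consequently $\mathbf S$ resolves every triple as $\mathbf T$ does, and $\mathbf S=\mathbf T$. $\square$

### 4.3 The Exact Trade-off

We can now state the main result.

**Theorem 3** *Let $n\ge4$, $1\le p<\infty$ and $0<\rho\le1$.*

*(a) The smallest fit ratio of a $\rho$-safe algorithm is $\max\{1,\rho^pM\}$.*

*(b) The safety radius of exact $p$-norm optimization is $M^{-1/p}\,l^*$, however ties are broken. This is $l^*/(n-2)$ for $p=1$ and $\sqrt{2/(n-1)}\,l^*$ for $p=2$.*

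*(c) For fixed $p$ and $\rho$, a polynomial-time algorithm attains the ratio in (a) for all sufficiently large $n$.*

*Proof.* Suppose $\mathcal A$ has fit ratio $\alpha$. By Lemma 1 and Theorem 2, its $\rho$-guarded version is $\rho$-safe and has fit ratio at most $\max\{\alpha,\rho^pM\}$. Taking for $\mathcal A$ an exact optimizer, and using Theorem 1, gives (a).

For (b), Theorem 1 shows that an algorithm of fit ratio 1 is not $\rho$-safe for any $\rho>M^{-1/p}$. Conversely, if $\|\mathbf E\|_\infty<M^{-1/p}l^*$, choose $\rho$ strictly between $\|\mathbf E\|_\infty/l^*$ and $M^{-1/p}$. By Lemma 1 and Theorem 2, $\mathbf T$ is the unique optimum.

For (c), take for $\mathcal A$ the algorithm of Ailon and Charikar (2011), resolving its output arbitrarily. For fixed $p$ it runs in polynomial time and has fit ratio $O(\log n\log\log n)$. This is eventually below $\rho^pM$, because $M\ge\sqrt{n-2}$. $\square$

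## 5 The Usual Agglomerative Algorithms

Single linkage, complete linkage, and weighted and unweighted average linkage (WPGMA and UPGMA) are all 1-safe. We may ask whether one of them already has the best least-squares fit compatible with this property.

**Theorem 4** *For $p=2$, each of these four algorithms has fit ratio at least $(4n-9)/6$. This exceeds the optimal value $(n-1)/2$ when $n\ge7$.*

*Proof.* Write $X=\{i,j,k\}\cup C$. For small $\eta>0$ and distinct $x,y\in C$, set
$$\delta_{ij}=\eta,\quad\delta_{xy}=2\eta,\quad\delta_{ik}=3\eta,\quad\delta_{jx}=4\eta,\quad\delta_{jk}=1-\eta,\quad\delta_{ix}=\delta_{kx}=1.$$
Each algorithm first joins $i$ and $j$, then assembles $C$, and then joins $k$ to $\{i,j\}$. As $\eta\to0$, the sum of squares of this structure tends to $\frac12+\frac23(n-3)$.

Consider instead the ultrametric that is 0 within $\{i,k\}$ and within $\{j\}\cup C$, and 1 between these sets. Its sum of squares tends to 1. $\square$

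## 6 The Additive Case

In this section $p=2$, structures are unrooted binary trees, and $\mathbf T$ has arbitrary positive edge lengths. A *fit* is the matrix of path lengths given by nonnegative internal edge lengths and arbitrary real pendant lengths. The other definitions are unchanged. No safety radius can now exceed $l^*/2$, and Neighbor Joining attains this value (Atteson 1999).

We write $\epsilon=\|\mathbf E\|_\infty$ and assume $\epsilon<l^*/2$. Sets used as subscripts denote averages, so $\delta_{AB}$ is the mean of $\Delta$ on $A\times B$. For $Y\subseteq X$, let $R(Y)$ be the least sum of squares of $\Delta$ on the induced tree $\mathbf T|Y$ when *all* edge lengths may be negative.

Consider an internal edge with subtrees $A,B$ at one end and $C,F$ at the other. Its unconstrained least-squares length is
$$\tfrac12\big[\theta(\delta_{AC}+\delta_{BF})+(1-\theta)(\delta_{AF}+\delta_{BC})-\delta_{AB}-\delta_{CF}\big]$$
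for a $\theta\in[0,1]$ depending only on the subtree sizes (Rzhetsky and Nei 1993). This is within $2\epsilon$ of the true length, so it is positive. Hence $L(\mathbf T)=R(X)$.

We need two lemmas. The first bounds the cost of inserting one leaf.

**Lemma 5** *If $|Y|=k\ge3$ and $j\notin Y$, then $R(Y\cup\{j\})\le R(Y)+19k\epsilon^2$.*

*Proof.* Subtracting $\mathbf D$ does not change $R$, so we fit $\mathbf E=[e_{xy}]$. Let $\mathbf Z=[z_{xy}]$ be its unconstrained least-squares fit on $\mathbf T|Y$. The normal equations say that the residuals sum to zero across each edge. Applying this to the three edges at a vertex with subtrees $A,B,C$ gives $z_{AC}=e_{AC}$ and $z_{BC}=e_{BC}$.

The leaf $j$ attaches to an edge of $\mathbf T|Y$. Let $Q$ be the set of leaves on either side of this edge, and root that side at its end of the edge. For $x\in Q$, let $y_x$ be the fitted length of the path from this root to $x$.

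When we insert $j$, its pendant length and its position along the edge are two free real parameters. They let us set $z_{jx}=y_x-y_Q$ on both sides simultaneously, without changing $\mathbf Z$ on $Y$. It remains to bound these new entries.

For a vertex $v$ on the side of $Q$, with child clusters $A$ and $B$, put $\omega_v=|A||B|/(|A|+|B|)$. Every function $f$ on $Q$ satisfies the variance decomposition
$$\sum_{x\in Q}(f_x-f_Q)^2=\sum_v\omega_v(f_A-f_B)^2.\tag{4}$$
With $C=Y\setminus(A\cup B)$, we have $y_A-y_B=z_{AC}-z_{BC}=e_{AC}-e_{BC}$.

Let $s_x=k^{-1}\sum_{x'\in Y}e_{xx'}$, so that $|s_x|\le\epsilon$. Then $|e_{AC}-s_A|\le2\epsilon(|A|+|B|)/k$, and likewise for $B$. Therefore
$$|(y_A-y_B)-(s_A-s_B)|\le4\epsilon(|A|+|B|)/k.$$
By induction on the tree, $\sum_v|A||B|(|A|+|B|)=(|Q|^3-|Q|)/3$. Using (4) for both $y$ and $s$, and Minkowski's inequality, we obtain
$$\Big(\sum_{x\in Q}(y_x-y_Q)^2\Big)^{1/2}\le\epsilon\sqrt{|Q|}+\frac{4\epsilon}{k}\sqrt{\frac{|Q|^3}{3}}\le\Big(1+\frac4{\sqrt3}\Big)\epsilon\sqrt{|Q|}.$$
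Hence $\sum_{x\in Q}(e_{jx}-z_{jx})^2\le(2+4/\sqrt3)^2\epsilon^2|Q|\le19\epsilon^2|Q|$. Adding the two sides completes the proof. $\square$

The second lemma covers errors close to $l^*/2$. It uses the classical Farris transform (see Semple and Steel 2003).

**Lemma 6** *$L(\mathbf T)\le4nL^*$.*

*Proof.* Let $\mathbf U$ be a fit of cost $L^*$. For a quartet $Q$ that $\mathbf T$ resolves as $ij|xy$, put
$$\gamma_Q=|\delta_{ix}+\delta_{jy}-\delta_{iy}-\delta_{jx}|.$$
Since $\epsilon<l^*/2$, this is the difference between the two largest of the three pair sums of $\Delta$ on $Q$. For $\mathbf U$, the two largest sums are equal.

Let $\sigma_Q$ be the sum of the six squared residuals of $\mathbf U$ on $Q$. The two triples of sums are at squared Euclidean distance at most $2\sigma_Q$, and sorting them cannot increase this distance. Hence $\gamma_Q^2\le4\sigma_Q$.

Root $\mathbf T$ at a leaf $o$, and put $g_{ij}=\delta_{ij}-\delta_{io}-\delta_{jo}$. Place each leaf $i$ at signed distance $\delta_{io}$ from $o$. Place each internal vertex, with child clusters $A$ and $B$, at signed distance $-g_{AB}/2$ from $o$. These edge lengths fit the pairs containing $o$ exactly, and leave residuals $g_{ix}-g_{AB}$ on $A\times B$.

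In a two-way table, the total sum of squares is at most the within-row sum plus the within-column sum. Thus
$$\sum_{A\times B}(g_{ix}-g_{AB})^2\le\frac12\sum_{\{i,j\}\subseteq A,\ x\in B}(g_{ix}-g_{jx})^2+\frac12\sum_{i\in A,\ \{x,y\}\subseteq B}(g_{ix}-g_{iy})^2.$$
Each squared difference on the right is $\gamma_Q^2$ for a quartet containing $o$, and each such quartet occurs once over all vertices. Therefore $R(X)\le\frac12\sum_{Q\ni o}\gamma_Q^2$. Averaging over $o$ gives
$$L(\mathbf T)=R(X)\le\frac2n\sum_Q\gamma_Q^2\le\frac8n\binom{n-2}{2}L^*\le4nL^*.\qquad\square$$

**Theorem 5** *For least-squares fitting of additive trees and $0<\rho\le1/2$, the smallest fit ratio of a $\rho$-safe algorithm lies between $\max\{1,n\rho^2/2\}$ and $\max\{1,100n\rho^2\}$. The safety radius of exact least-squares optimization lies between $l^*/(9\sqrt n)$ and $\sqrt{2/n}\,l^*$.*

*Proof.* We begin with the guarantees. Put $\lambda=\epsilon/l^*$, and let $\mathbf U$ be a fit of cost $L^*$ on a structure $\mathbf S$. If $\lambda\ge1/5$, Lemma 6 gives $L(\mathbf T)\le100n\lambda^2L^*$.

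Suppose $\lambda<1/5$, and start with $Y=X$. While $\mathbf S|Y\ne\mathbf T|Y$, some quartet in $Y$ is resolved as $ij|xy$ by $\mathbf T$ and differently by $\mathbf S$. The linear form
$$2(u_{ij}+u_{xy})-u_{ix}-u_{jy}-u_{iy}-u_{jx}$$
is then nonnegative, whereas the same form at $\Delta$ is at most $-4l^*+8\epsilon$. Its squared coefficients sum to 12. By Cauchy–Schwarz, the six squared residuals on the quartet total at least $\frac43(l^*-2\epsilon)^2$. The three pairs at one of its leaves carry at least half of this, hence at least $0.24\,l^{*2}$. Delete that leaf from $Y$.

When the process stops, after $t$ deletions, $|Y|\ge3$ and $\mathbf S|Y=\mathbf T|Y$. The pairs charged at different deletions are distinct, and none lies within the final $Y$. Together with Lemma 5, this gives
$$L^*\ge R(Y)+0.24\,t\,l^{*2},\qquad L(\mathbf T)\le R(Y)+19\,tn\epsilon^2.$$
Hence $L(\mathbf T)\le\max\{1,80n\lambda^2\}L^*$. If $\lambda<1/(9\sqrt n)$, then $t\ge1$ would give $L(\mathbf T)<L^*$. So $t=0$ and $\mathbf S=\mathbf T$, which proves the lower bound on the radius.

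Now consider the algorithm that returns the Neighbor Joining structure if $\Delta$ is within less than $\rho l^*$ of some tree, and an optimal structure otherwise. It is $\rho$-safe, and its fit ratio is at most $\max\{1,100n\rho^2\}$.

For the opposite bounds we use two resolutions of a single unresolved vertex, the configuration studied by Davidson and Sullivant (2014). Split $X\setminus\{i,j\}$ into sets $C$ and $F$ of sizes $c=\lfloor m/2\rfloor$ and $f=\lceil m/2\rceil$. Put $N=(c+1)(f+1)=\lfloor n^2/4\rfloor$, and note that $2N/m>n/2$. We may assume $n\rho^2/2>1$, and take $\epsilon<\rho$ with $2N\epsilon^2>m$.

Let $\mathbf T$ have an edge of length $l^*=1$ with $i,j$ at one end and subtrees on $C,F$ at the other. Let all its other edges be very long. Put error $+\epsilon$ on $ij$, $C\times F$, $i\times F$ and $j\times C$. Put error $-\epsilon$ on $i\times C$ and $j\times F$, and no error elsewhere.

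The form $\delta_{iF}+\delta_{jC}-\delta_{iC}-\delta_{jF}$ equals $4\epsilon$ at $\Delta$ and vanishes at every fit on $\mathbf T$. Its squared coefficients sum to $2m/(cf)$. So $L(\mathbf T)\ge8\epsilon^2cf/m$.

Let $\tau=2cf/N$. Form $\mathbf U$ from $\Delta$ by adding $\tau$ on $ij$, $\tau/(cf)$ on $C\times F$, $-\tau/f$ on $i\times F$ and $-\tau/c$ on $j\times C$. For $x\in C$ and $y\in F$,
$$u_{ij}+u_{xy}=u_{iy}+u_{jx}=u_{ix}+u_{jy}+4\epsilon-\frac{2m}N.$$
Here $4\epsilon>4\epsilon^2>2m/N$. The matrix $\mathbf U$ differs from $\mathbf D$ only by bounded constants on the six blocks, and the other edges are long. So $\mathbf U$ is a fit on the structure that separates $\{i\}\cup C$ from $\{j\}\cup F$. Its cost is $\tau^2N/(cf)=4cf/N$.

A $\rho$-safe algorithm therefore has fit ratio at least $2N\epsilon^2/m>n\epsilon^2/2$. Letting $\epsilon$ increase to $\rho$ gives the lower bound on the ratio. Applied to an exact optimizer, and combined with Atteson's limit $l^*/2$, it gives the upper bound on the radius. $\square$

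## 7 Discussion

We have obtained three main findings: (i) for ultrametric trees, the best fit ratio compatible with safety radius $\rho l^*$ is exactly $\max\{1,\rho^pM\}$; (ii) the example of Gascuel and McKenzie is a worst case for least squares, for every $n\ge4$; (iii) for additive trees, the least-squares trade-off has the same order of magnitude.

Their remark on poor heuristics thus has a precise form. An ultrametric algorithm with least-squares ratio $\alpha$ has safety radius at most $\sqrt{2\alpha/(n-1)}\,l^*$. Every algorithm with ratio $o(n)$, including that of Ailon and Charikar, has a vanishing radius, and fixed weights cannot repair this. Guarding restores the full radius, and it alters the output only on separated inputs.

Theorem 3 also shows how the conflict disappears as $p$ grows. If $p/\ln n\to\gamma\in(0,\infty)$, the safety radius of exact optimization tends to $2l^*/(1+e^{1/\gamma})$. It stays above a fixed fraction of $l^*$ precisely when $p$ is at least of order $\log n$.

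These are worst-case statements, and they do not rank methods under random errors. Several questions remain. The two bounds on the additive fit ratio differ by a factor of up to 200, and we expect the lower one to be asymptotically correct. We have proved no upper bound on the fit ratio of UPGMA, and it would be interesting to know whether it is within a constant factor of $(n-1)/2$. Finally, Theorem 1 does not cover weights that depend on the candidate tree, which may offer a better trade-off.
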